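# Stability and Continuum Limits of Generalised Blurring Mean-Shift on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalised Gaussian blurring mean-shift (GGBMS) multiplies a dataset by a filter $\phi(P)$ of its random-walk matrix, rebuilds $P$ and repeats. It is often read as a discretised flow of the data manifold. We determine when this reading is accurate, apart from marginal cases, for finite cycles of filters analytic on the closed unit disc, on smooth closed manifolds of any dimension and codimension, as the bandwidth $\sigma$ tends to 0. The answer is governed by two explicit multipliers, one normal and one tangential. If both are strictly damping, then with polynomially many (in $1/\sigma$) random samples every point follows a geometric flow to within $O(\sigma^2)$, on any compact time interval where the flow is smooth and embedded. If either exceeds 1 in modulus, polynomially small perturbations destroy this accuracy in logarithmically many cycles. With the usual matrix $P$, every nontrivial single filter is unstable. However, a smoothing and a sharpening filter can be stable together if $P$ is rebuilt between them. We construct such pairs for flows of order $4,8,12,\dots$, and show that 4 is the least possible order with this matrix. They need no mesh, tangent spaces or knowledge of the dimension.

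---

Gaussian blurring mean-shift (GBMS) [11, 6, 4] replaces a dataset $X$ of $N$ points in $\mathbb R^D$ with $PX$, where $P$ is the row-normalised matrix of Gaussian affinities, and then rebuilds $P$. Carreira-Perpiñán [5] replaced $P$ with a filter $\phi(P)$, solved the resulting iteration for Gaussian data, and related it to surface smoothing and diffusion. That paper identified the rebuilding of $P$ as the feature separating these algorithms from spectral methods and mesh filters. It left open both the non-Gaussian analysis and the design of $\phi$.

We take up both questions for data on a manifold. The usual condition $|\phi|<1$ controls only displacements normal to the manifold. Tangential displacements change the density, hence $P$, and are amplified by a different factor. For a single filter the two factors cannot both be below 1. For a cycle of filters they can, precisely because $P$ is rebuilt.

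Our main result is that these two factors control the full nonlinear algorithm on a curved, unevenly sampled manifold. A flow of order $p$ takes about $\sigma^{-p}$ cycles, so a Lipschitz estimate would require exponentially many samples. The obstacle to doing better is that some perturbations are not damped at all, and others only exponentially weakly.

We define the algorithms (section 1), state the stability criterion and its consequences (section 2), design stable cycles (section 3), and discuss their cost (section 4) and earlier work (section 5). Proofs are in the appendix.

## 1. Cyclic GGBMS

For an integer $b\ge1$ and real $\alpha$, let $w_{nm}=\exp(-|x_n-x_m|^2/2b\sigma^2)$ and $q_m=\sum_l w_{ml}$. Let $P_{b,\alpha}$ be the row normalisation of $(w_{nm}q_m^{-\alpha})$, as in [7]. A *filter* is a real power series $\phi$ with radius of convergence greater than 1 and $\phi(1)=1$. An *update* is a finite sum

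$$\tilde X=X+\sum_i\big(\phi_i(P_{b_i,\alpha_i})-I\big)X. \tag{1}$$

It is *standard* if it has the form $\tilde X=\phi(P)X$ with $P=P_{1,0}$. The explicit, implicit and exponential updates of [5] are standard. A *cycle* $F$ is a finite sequence of updates, with all matrices rebuilt before each one. The algorithm is $X^{(\tau+1)}=F(X^{(\tau)})$.

Let $M$ be a closed connected smooth manifold of dimension $d\ge1$, with a probability measure $\mu$ of smooth positive density. A *dataset* is a bounded measurable map $X:M\to\mathbb R^D$, and sums over points become integrals against $\mu$. A set of $N$ points is the case where $X$ is constant on $N$ sets of measure $1/N$. When $X$ is a smooth embedding, $\nabla$ and $\Delta$ refer to the induced metric, $H=\Delta X$ is the mean curvature vector, and $\rho$ is the density of $\mu$ with respect to the induced volume.

Random samples enter through one known fact ([13, theorem 2] for $d\ge2$; the Dvoretzky–Kiefer–Wolfowitz inequality for $d=1$).

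**(T)** For $N$ independent points drawn from $\mu$, with probability tending to 1 there is a map from $M$ onto the sample that gives each point mass $1/N$ and has displacement at most $N^{-1/(d+2)}$.

## 2. Analysis of stability and convergence

On smooth embeddings, $F(X)$ has an expansion in powers of $\sigma^2$ (lemma A.2). The *order* of the cycle is the exponent $p$ of the first correction that does not vanish identically:

$$F(X)=X+\sigma^pU[X]+O(\sigma^{p+2}).$$

The candidate continuum limit is the geometric flow

$$\partial_tX=U[X]. \tag{2}$$

Now take a flat, uniformly sampled manifold and perturb it by a small wave of wavenumber $k/\sigma$. Put $\lambda=e^{-k^2/2}$ and $\lambda_i=\lambda^{b_i}$. A normal wave leaves the matrices unchanged to first order, so (1) multiplies it by

$$m_\perp(k)=1-\sum_i\big(1-\phi_i(\lambda_i)\big). \tag{3}$$

A tangential displacement $v$ changes the log-density by $f=-\operatorname{div}v$. After reweighting by $q^{-\alpha_i}$ and smoothing, this change is $\lambda_i(1-\alpha_i\lambda_i)f$, and the mean-shift vector is $b_i\sigma^2$ times its gradient. So transverse tangential waves are unchanged, and longitudinal ones are multiplied by

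$$m_\parallel(k)=1+\sum_i\frac{1-\phi_i(\lambda_i)}{1-\lambda_i}\,b_ik^2\lambda_i(1-\alpha_i\lambda_i). \tag{4}$$

The multipliers of a cycle are the products of those of its updates. A cycle of order $p$ is **stable** if:

- **(S1)** $|m_\perp|<1$ for $0<k\le\infty$, and $|m_\parallel|<1$ for $0<k<\infty$;
- **(S2)** $(1-m_\perp)/k^p$ and $(1-m_\parallel)/k^p$ have positive limits $c_\perp,c_\parallel$ as $k\to0$;
- **(S3)** $(1-m_\parallel)/(k^2\lambda)$ has a positive limit as $k\to\infty$.

It is **unstable** if $r=\sup_k\max(|m_\perp|,|m_\parallel|)>1$. The remaining cycles have $r=1$; we call them marginal and do not decide them.

In the following results $\sigma$ is sufficiently small, constants do not depend on $\sigma$ or $N$, and limits are taken as $\sigma\to0$.

**Theorem 1 (stable cycles converge).** *Let $F$ be stable of order $p$, and put $\kappa=3p+d+2$. Let $X(t)$, $0\le t\le T$, be a smooth solution of (2) consisting of embeddings. If $\|X^{(0)}-X(0)\|_\infty\le\sigma^\kappa$, then*

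$$\|X^{(\tau)}-X(\tau\sigma^p)\|_\infty\le C\sigma^2\qquad\text{whenever }\tau\sigma^p\le T.$$

*In particular, take $N\ge\sigma^{-\kappa(d+2)}$ independent samples from $X(0)_\#\mu$. With probability tending to 1, every sample point stays within $C\sigma^2$ of its trajectory under (2) for all these $\tau$.*

Such a solution exists, for some $T>0$, from every smooth embedding (section A.3). For the next result, $W_\infty$ denotes the least maximal displacement over couplings of two distributions.

**Theorem 2 (noisy data).** *Let $F$ and $X(t)$ be as in theorem 1, and fix $0<\gamma\le1$. Draw $N\ge\sigma^{-(\kappa+1)(d+D+3)}$ independent samples from $X(0)_\#\mu$. Add to each an independent noise vector, uniform in a centred ball of radius $s\le\sigma^{1+\gamma}$. Run $\lceil\kappa/\gamma\rceil$ GBMS iterations and then iterate $F$. With probability tending to 1, the empirical distribution after $\tau$ cycles is within $C\sigma^2$ of $X(\tau\sigma^p)_\#\mu$ in $W_\infty$, for all $\tau\sigma^p\le T$.*

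**Theorem 3 (unstable cycles).** *Let $F$ be unstable and let $X_0$ be any smooth embedding.*

*(a) For every $A\ge2$, some dataset within $\sigma^A$ of $X_0$ reaches uniform distance $c\sigma/\log(1/\sigma)$ from $X_0$ within $C\log(1/\sigma)$ cycles.*

*(b) Suppose $r$ is attained by $|m_\parallel|$, and $\sigma^{-2(d+2)}\le N\le\sigma^{-A}$ for a fixed $A$. For $N$ independent noiseless samples from $X_{0\#}\mu$, with probability tending to 1 some point moves by $c\sigma/\log N$ within $C\log N$ cycles.*

Points following a smooth flow with the accuracy of theorem 1 would move only $O(\sigma^2\log(1/\sigma))$ in that time. Theorem 3 does not describe the later evolution.

| Method | $m_\perp$ | $m_\parallel$ | Verdict |
|---|---|---|---|
| explicit-$\eta$ | $1-\eta+\eta\lambda$ | $1+\eta k^2\lambda$ | unstable |
| explicit-$n$ | $\lambda^n$ | $1+k^2\lambda\frac{1-\lambda^n}{1-\lambda}$ | unstable |
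| implicit-$\eta$ | $\frac1{1+\eta-\eta\lambda}$ | $1+\eta k^2\lambda\,m_\perp$ | unstable |
| exponential-$\eta$ | $e^{-\eta(1-\lambda)}$ | $1+k^2\lambda\frac{1-m_\perp}{1-\lambda}$ | unstable |
| $P$, then $2I-P$ | $1-(1-\lambda)^2$ | $1-k^4\lambda^2$ | marginal |
| cycle (6) | see (7) | see (7) | stable, order $4\nu$ |

Table 1. Multipliers of the methods of [5] (with $\eta>0$) and of two cycles.

## 3. Design of stable cycles

**What is impossible.** Let $\phi\not\equiv1$ be a single standard filter. Wherever $\phi(\lambda)>1$ we have $m_\perp>1$, and wherever $\phi(\lambda)<1$ we have $m_\parallel>1$. So *every nontrivial single standard filter is unstable*. This includes Taubin's two-factor filter [23] when $P$ is rebuilt only once per pair of factors. If $|\phi|\le1$ on $[0,1]$, as required in [5], then theorem 3(b) applies.

The known expansion $(P_{b,\alpha}-I)X=b\sigma^2(\frac12H+(1-\alpha)\nabla\log\rho)+O(\sigma^4)$ [7] shows that the coefficient of $\sigma^2$ in $F(X)$ is

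$$\Big(\lim_{k\to0}\frac{1-m_\perp}{k^2}\Big)H-\Big(\lim_{k\to0}\frac{1-m_\parallel}{k^2}\Big)\nabla\log\rho. \tag{5}$$

For standard updates the second limit is $-2$ times the first. Hence *every standard cycle of order 2 is unstable*.

**Two filters suffice.** For an integer $\nu\ge1$, consider the cycle

$$X\leftarrow(I-Z)X,\quad\text{then}\quad X\leftarrow\big(I+Z+\tfrac12Z^2\big)X,\qquad Z=(I-P)^\nu, \tag{6}$$

with $P$ rebuilt before each half. For $\nu=1$ the first half is plain GBMS.

**Proposition 4.** *The cycle (6) is stable of order $4\nu$. With $L=\frac12\Delta+\nabla\log\rho\cdot\nabla$ and $W[X]=(-L)^\nu X$, its flow is*

$$\partial_tX=-W'[X]\,W[X]+\tfrac12L^{2\nu}X,$$

*where $W'$ is the derivative in $X$ at fixed $\mu$.*

*Proof.* On smooth embeddings, $ZX=\sigma^{2\nu}W_\sigma[X]$, where $W_\sigma$ has an expansion with leading term $W$. Thus

$$F(X)-X=\sigma^{2\nu}\big(W_\sigma[X-\sigma^{2\nu}W_\sigma[X]]-W_\sigma[X]\big)+\tfrac12\sigma^{4\nu}L^{2\nu}X+O(\sigma^{4\nu+2}),$$

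which gives the flow. With $\zeta=(1-\lambda)^\nu$ and $a=k^2\lambda(1-\lambda)^{\nu-1}\in(0,2/e]$,

$$m_\perp=1-\tfrac12\zeta^2-\tfrac12\zeta^3,\qquad m_\parallel=(1+a)\big(1-a-\tfrac12a\zeta\big). \tag{7}$$

So $0\le m_\perp<1$ and $-1<(1+a)(1-\frac32a)\le m_\parallel<1$. As $k\to0$, we have $1-m_\perp\sim\zeta^2/2$ and $1-m_\parallel\sim5\zeta^2$. As $k\to\infty$, we have $1-m_\parallel\sim k^2\lambda/2$. ∎

This addresses the stopping problem in denoising. Under the hypotheses of theorem 2, *every* iterate of (6) with $\tau\le\sigma^{2-4\nu}$ is within $O(\sigma^2)$ of the clean distribution in $W_\infty$. Over that window, whose exponent we can choose, the cloud neither drifts nor develops holes larger than $O(\sigma^2)$.

**Other graph Laplacians.** Order 2 becomes possible with nonstandard updates. For

$$\tilde X=X+(P_{2,1}-I)X-\tfrac45(P_{1,0}-I)X \tag{8}$$

we get $m_\perp=\lambda^2+\frac45(1-\lambda)$ and $m_\parallel=1-k^2\lambda(\frac45-2\lambda+2\lambda^3)$. Since $0\le2\lambda-2\lambda^3\le4/(3\sqrt3)<\frac45$, this update is stable. By (5) its flow is $\partial_tX=\frac35H-\frac45\nabla\log\rho$. The manifold moves by mean curvature while the sampling density diffuses along it.

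## 4. Computational cost

A cycle of (6) builds $P$ twice and multiplies by it $3\nu$ times, so it costs $O(\nu N^2D)$. Update (8) needs two matrices and two products. Neither solves a linear system or an eigenproblem. Reaching flow time $T$ takes $T\sigma^{-p}$ cycles, so the total cost is polynomial in $1/\sigma$. Our sample-size exponents are large and have not been optimised, and we make no claim about performance at practical values of $N$.

## 5. Related work

At fixed bandwidth, convergence of GBMS is treated by Cheng [6] and by Yamasaki and Tanaka [25]. Gaussian populations are solved in [4, 5]. The anti-diffusive character of GBMS at small bandwidth is known [27, 21], and Bruno et al. [2] analyse the growth of unstable modes for self-attention on the sphere. Theorem 3 is in that spirit.

The closest results on joint limits in $N$ and $\sigma$ that we know are those of Ganguly and Sengupta [12]. They compare sample and population dynamics for the explicit update. For Gaussian laws and products of spheres they allow $\sigma^{-2}=O(\log N)$, that is, exponentially many samples. Theorem 1 shows that a different choice of filters gives a limit for arbitrary smooth closed manifolds and smooth positive densities, with polynomially many samples.

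Alternating smoothing and sharpening is due to Taubin [23], whose analysis keeps the matrix fixed. Shugart and Altschuler [20] stabilise min-max optimisation through the second-order effect of steps of opposite sign. The short-range repulsion in (8) resembles Monaghan's remedy for tensile instability in particle hydrodynamics [17].

The diffusion view of smoothing comes from [8, 14]. Other point-cloud methods estimate tangent spaces, in order to remove tangential motion [24] or to approximate curvature [3]. Error $O(\sigma^2)$ from local averaging is known in manifold fitting [16]; the point of theorem 2 is that this accuracy survives iteration. With a mesh, convergent schemes for curvature flows are available [1, 15].

Two ideas in our proof are borrowed. One is Strang's use of a high-order approximate solution to deduce nonlinear convergence from linear stability [22]. The other is Otto's metric [19], which measures displacements modulo relabelling of points.

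## 6. Conclusion

Outside marginal cases, two scalar multipliers tell whether a GGBMS cycle tracks its formal continuum limit to second order on a closed manifold. No nontrivial single standard filter does, but explicit pairs of filters do. Rebuilding $P$ causes the instability in the first case and removes it in the second. Marginal cycles, manifolds with boundary, sparse graphs and sharp sample sizes remain open.

## A. Proofs

Throughout, $X$ ranges over a $C^\infty$-compact set of embeddings, and estimates are uniform on that set. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$, and $\Pi_\parallel,\Pi_\perp$ for the tangent and normal projections. Divergences are taken with respect to $\mu$. The operator $\Lambda=-\sigma^2\operatorname{div}\nabla\ge0$ acts componentwise.

Put $\psi(\lambda)=(1-\phi(\lambda))/(1-\lambda)$. Each term of (1) then equals $\psi(P)V$, where

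$$V(x)=\int P(x,y)\big(X(y)-X(x)\big)\,d\mu(y).$$

### A.1. The cycle and its derivatives

**Lemma A.1.** *Fix $A$, and let $\|Y-X\|_\infty\le A\sigma$. With $\|\cdot\|_*$ either the $L^2$ or the $L^\infty$ norm,*

$$\|F'(Y)\xi\|_*\le C\|\xi\|_*,\qquad\|F''(Y)(\xi,\xi')\|_*\le C\sigma^{-1}\|\xi\|_\infty\|\xi'\|_*.$$

*Proof.* All degrees are comparable to $\sigma^d$, so $P(x,y)\le C\sigma^{-d}\exp(-c\operatorname{dist}(x,y)^2/\sigma^2)$. Each differentiation in a direction $\xi$ preserves a bound of this form, with an extra factor $\sigma^{-1}$ times a sum of $|\xi(x)|$, $|\xi(y)|$ and Gaussian averages of $|\xi|$. The same holds for the integrand of $V$, with one more factor $\sigma$. Gaussian averaging is bounded in both norms.

The powers of $P$ are uniformly bounded in both norms, since $P$ is stochastic and reversible for a measure comparable to $\mu$. So the series for $\psi(P)$ can be differentiated twice term by term. This proves the bounds for one update. Each update moves points by $O(\sigma)$, so the chain rule gives them for a cycle. ∎

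We use standard semiclassical pseudodifferential calculus: composition, adjoints, parametrices, Sobolev bounds, the sharp Gårding inequality and functional calculus [26, 9]. In a chart, an operator has a full symbol $\sum_j\sigma^ja_j(x,k)$, with principal symbol $a_0$. A symbol has *order* $l$ if $|\partial_x^\beta\partial_k^{\beta'}a|\le C_{\beta\beta'}(1+|k|)^{l-|\beta'|}$. From now on $k$ is a covector and $\lambda=e^{-|k|^2/2}$. We need two further notions.

An operator is **Gaussian** if it has order $-\infty$ and each $a_j/\lambda$ is a symbol of some finite order. The symbol formulae show that this property is independent of the chart. They also show that it survives adjoints and composition with any operator of the calculus. The symbol terms of $g(\Lambda)$ are sums of polynomials in $k$ times derivatives of $g$ at $|k|^2$. Hence $g(\Lambda)$ is Gaussian if $e^{u/2}g(u)$ is a polynomial plus a Schwartz function on $[0,\infty)$.

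An operator $A$ is **$n$-flat** if $Af=O(\sigma^n)$ for every smooth $f$. Since

$$Af\sim\sum_{j,\beta}\sigma^{j+|\beta|}\,\partial_k^\beta a_j(x,0)\,(-i\partial)^\beta f/\beta!, \tag{9}$$

this means that $a_j$ vanishes to order $n-j$ at $k=0$, for each $j<n$. Flatness is preserved by adjoints, and its degrees add under composition.

**Lemma A.2.**

*(a) $F(X)$ has an expansion in $C^\infty$ in even powers of $\sigma$. The coefficients are smooth functions of finitely many derivatives of $X$ and $\mu$.*

*(b) $J=F'(X)$ equals $B+K$. Here $K$ is Gaussian, and $B$ is multiplication by a matrix function that has an expansion in $\sigma$ with coefficients as in (a). The principal symbol of $J$ is*

$$I+(m_\perp-1)\Pi_\perp+(m_\parallel-1)\,kk^T/|k|^2. \tag{10}$$

*(c) $B\,dX=d(F(X))$, and $K(dX\,v)=0$ whenever $\operatorname{div}v=0$.*

*(d) If $F$ has order $p$, then $J-I$ is $p$-flat. Moreover $U'[X]$ is a differential operator of order at most $p$, whose symbol of degree $p$ is the degree-$p$ Taylor term of (10).*

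*Proof.* (a) In a chart put $y=x+\sigma u$. The affinity expands as $e^{-|u|^2/2b}$ times a series in $\sigma$ whose coefficients are polynomials in $u$. The remainders have Gaussian decay. Take the Fourier transform in $u$. It follows that the kernel $\sigma^{-d}w(x,y)$, times any polynomial in $(X(y)-X(x))/\sigma$, defines a Gaussian operator. This remains true if $X$ is replaced by a dataset with an expansion $X+O(\sigma^2)$, as happens later in the cycle.

Thus $P$ is Gaussian with principal symbol $\lambda^b$. On a circle $|\zeta|=1+\epsilon$, the function $\zeta-\lambda^b$ stays away from 0 and $(\zeta-P)^{-1}$ is uniformly bounded. The parametrix construction shows that $(\zeta-P)^{-1}-1/\zeta$ is Gaussian. By Cauchy's formula, so is $\psi(P)-\psi(0)$. This gives the expansion. Odd powers cancel by the symmetry $(\sigma,u)\mapsto(-\sigma,-u)$.

(b) The derivative of $\psi(P)V$ is

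$$\xi\mapsto\psi(P)V'\xi+\frac1{2\pi i}\oint\psi(\zeta)(\zeta-P)^{-1}(P'\xi)(\zeta-P)^{-1}V\,d\zeta.$$

Differentiating the kernels shows that both terms are a multiplication plus a Gaussian operator. The second has zero principal symbol, since $P'$ costs $\sigma^{-1}$ while $V=O(\sigma^2)$. The principal symbol of the first comes from freezing $dX$ and $\rho$ at $x$, which is the flat calculation (3)–(4). The chain rule gives (b).

(c) For a diffeomorphism $\theta$ of $M$,

$$F(X\circ\theta;\mu)=F(X;\theta_\#\mu)\circ\theta. \tag{11}$$

Differentiating along the flow of $v$ gives $J(dX\,v)=d(F(X))v+S(\operatorname{div}v)$. The operator $S$ has a smooth kernel, because $\mu$ enters only through integrals of smooth functions. The splitting into a multiplication and an operator with smooth kernel is unique, so (c) follows.

(d) Apply (a) at $X$ and at $X+\sigma^{p+2}f$, and use lemma A.1 on the difference quotient. This gives $Jf=f+\sigma^pU'[X]f+O(\sigma^{p+1})$. Compare with (9). ∎

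### A.2. The energy estimate

Put $\Omega=(\sigma^2+\Lambda)^{1/2}$. The next lemma shows that the errors caused by curvature and uneven density are small at both ends of the spectrum, where the damping is weak.

**Lemma A.3.** *Let $A$ be $n$-flat with zero principal symbol, and let $a,a'\ge0$ satisfy $a+a'=n-1$.*

*(i) If $A$ has order at most $n-1$, then $|\langle Af,h\rangle|\le C\sigma\|\Omega^af\|\,\|\Omega^{a'}h\|$.*

*(ii) If $A$ is Gaussian, then for all large $l$, with $\Gamma=(1+\Lambda)^le^{-\Lambda/4}$,*

$$|\langle Af,h\rangle|\le C\sigma\|\Omega^a\Gamma f\|\,\|\Omega^{a'}\Gamma h\|+C\sigma^n\|f\|\,\|h\|.$$

*Proof.* (i) For $1\le j<n$, the functions $\sigma^{j-n}a_j(x,\sigma\omega)$ are symbols of order $n-1$ in $\omega$, uniformly in $\sigma$. Where $|\sigma\omega|\le1$, this follows from the vanishing of $a_j$ at 0. Elsewhere it follows from the order of $a_j$ and from $j\ge1$. The same holds for the remainder, with $j=n$. So $\sigma^{-n}A$ is uniformly bounded from the Sobolev space $H^a$ to $H^{-a'}$. Finally, $\|f\|_{H^a}$ is comparable to $\sigma^{-a}\|\Omega^af\|$.

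(ii) Let $\sigma^ja_j$ be the first nonzero term of $A$, and suppose $j<n$. Quantise $\sigma^ja_j/\lambda$ to get an $n$-flat operator $A_j$ of finite order. Then $A-e^{-\Lambda/4}A_je^{-\Lambda/4}$ is Gaussian and $n$-flat, and its expansion begins at $\sigma^{j+1}$ or later. After fewer than $n$ steps,

$$A=e^{-\Lambda/4}\tilde Ae^{-\Lambda/4}+O(\sigma^n)$$

in operator norm, where $\tilde A$ is $n$-flat, has finite order and has zero principal symbol. Apply (i) to $(1+\Lambda)^{-l}\tilde A(1+\Lambda)^{-l}$. ∎

Now let $F$ be stable of order $p$. By lemma A.2, in tangent and normal blocks,

$$B=\begin{pmatrix}I&B_1\\0&B_2\end{pmatrix}+O(\sigma^p),\qquad B_1=O(\sigma),\qquad B_2=m_\perp(\infty)I+O(\sigma).$$

Since $|m_\perp(\infty)|<1$, we may define

$$R=\begin{pmatrix}I&B_1(B_2-I)^{-1}\\0&I\end{pmatrix},\qquad\text{so that}\qquad R^{-1}BR=\begin{pmatrix}I&0\\0&B_2\end{pmatrix}+O(\sigma^p). \tag{12}$$

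Let $\mathcal N=\{dX\,v:\ v\in L^2,\ \operatorname{div}v=0\}$ be the space of infinitesimal relabellings.

**Lemma A.4.** *If $\xi\perp\mathcal N$, then $\|R^{-1}JR\,\xi\|\le(1+C\sigma^p)\|\xi\|$.*

*Proof.* Remove the $O(\sigma^p)$ term of (12) from $R^{-1}JR$, and call the result $\hat J$. Put $Q=I-\hat J^*\hat J$. This operator is $p$-flat. It is the sum of a Gaussian operator and a multiplication confined to the normal block. It suffices to show $\langle Q\xi,\xi\rangle\ge-C\sigma^p\|\xi\|^2$.

By the Helmholtz decomposition, $\xi=Gf+h$, where $Gf=\sigma\,dX\,\nabla f$, the function $f$ has mean zero, and $h$ is normal. By density we may take $f,h$ smooth. The Poincaré inequality gives $\sigma\|f\|\le C\|\xi\|$.

Define $g_\parallel(|k|^2)=1-m_\parallel^2$ and $g_\perp(|k|^2)=1-m_\perp^2$. Both are $O(u^{p/2})$ at $u=0$, and (S1)–(S3) give

$$g_\parallel(u)\ge c\min(u,1)^{p/2}e^{-u/2},\qquad g_\perp(u)\ge c\min(u,1)^{p/2}. \tag{13}$$

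Write

$$\langle Q\xi,\xi\rangle=\langle\Lambda g_\parallel(\Lambda)f,f\rangle+\langle g_\perp(\Lambda)h,h\rangle+\langle A_1f,f\rangle+2\langle A_2f,h\rangle+\langle A_3h,h\rangle.$$

By (10), the three error operators have zero principal symbol. Furthermore:

- $A_1=G^*QG-\Lambda g_\parallel(\Lambda)$ is Gaussian and $(p+2)$-flat;
- $A_2=\Pi_\perp QG$ is Gaussian and $(p+1)$-flat;
- $A_3=\Pi_\perp(Q-g_\perp(\Lambda))\Pi_\perp$ has order 0 and is $p$-flat.

Apply lemma A.3(ii) to $A_1$ and $A_2$, and lemma A.3(i) to $(1+\Lambda)^{(p-1)/4}A_3(1+\Lambda)^{(p-1)/4}$. Use the exponent $(p+1)/2$ on each $f$ and $(p-1)/2$ on each $h$. The errors total at most

$$C\langle e_\parallel(\Lambda)f,f\rangle+C\langle e_\perp(\Lambda)h,h\rangle+C\sigma^p\|\xi\|^2,$$

where

$$e_\parallel(u)=\sigma(\sigma^2+u)^{\frac{p+1}2}(1+u)^{2l}e^{-u/2},\qquad e_\perp(u)=\sigma\Big(\frac{\sigma^2+u}{1+u}\Big)^{\frac{p-1}2}.$$

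By the spectral theorem, it remains to check that for $u\ge0$,

$$Ce_\parallel(u)\le ug_\parallel(u)+C'\sigma^{p+2},\qquad Ce_\perp(u)\le g_\perp(u)+C'\sigma^p.$$

Fix a large constant $C_0$. For $u\le C_0\sigma^2$, the $C'$ terms suffice. For $C_0\sigma^2\le u\le1$, (13) bounds the ratios $e_\parallel/(ug_\parallel)$ and $e_\perp/g_\perp$ by $O(\sigma/\sqrt u)=O(C_0^{-1/2})$. For $u\ge1$, the second ratio is $O(\sigma)$, and the first is at most $\sigma$ times a fixed polynomial in $u$. The latter is small up to $u=\log^2\sigma$. Beyond that point, $e_\parallel$ is smaller than every power of $\sigma$. ∎

### A.3. Approximate solutions

**Lemma A.5.** *Let $X(t)$ be as in theorem 1, and let $E$ range over a bounded subset of $C^\infty$. There are smooth embeddings $Y_\tau$, for $\tau\sigma^p\le T$, with $Y_0=X(0)+\sigma^2E$, such that in $C^\infty$*

$$Y_\tau=X(\tau\sigma^p)+O(\sigma^2),\qquad F(Y_\tau)=Y_{\tau+1}+O(\sigma^{\kappa+p}).$$

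*Proof.* Take $Y_\tau=\sum_{j=0}^\kappa\sigma^{2j}X_j(\tau\sigma^p)$, with $X_0(t)=X(t)$, $X_1(0)=E$ and $X_j(0)=0$ for $j>1$. Match powers of $\sigma$ using lemma A.2(a). Each $\xi=X_j$, $j\ge1$, must solve

$$\partial_t\xi=U'[X]\xi+g,$$

where $g$ is smooth and determined by the earlier terms. We show that this linear equation is solvable on $[0,T]$.

Write $\xi=dX\,v+h$ with $h$ normal, and put $f=-\operatorname{div}v$. By (11), $U'[X](dX\,v)=dU\,v+\mathcal Af$ for a differential operator $\mathcal A$. By lemma A.2(d), $\mathcal A$ has order at most $p-1$. Since $\partial_t\,dX=dU$, the equation becomes

$$dX\,\partial_tv+\partial_th=\mathcal Af+U'[X]h+g. \tag{14}$$

The tangential part of $\partial_th$ has order 0 in $h$. The principal symbol of $U'[X]$ is $-c_\perp|k|^p\Pi_\perp-c_\parallel|k|^{p-2}kk^T$, so $\Pi_\parallel U'[X]\Pi_\perp$ has order at most $p-1$.

Take minus the divergence of the tangential part of (14), together with its normal part. This is a closed system of order $p$ for $(f,h)$, with principal symbol

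$$\begin{pmatrix}-c_\parallel|k|^p&*\\0&-c_\perp|k|^pI\end{pmatrix}.$$

After multiplying $f$ by a small constant, the system is strongly parabolic. It therefore has a smooth solution on $[0,T]$, bounded in terms of the data [10]. Recover $v$ by integrating the tangential part of (14) in time. Then $-\operatorname{div}v$ and $f$ have the same initial value and time derivative, so they agree. ∎

The same calculation gives short-time existence for (2). Write the moving manifold as a normal graph over the initial one, with $\log\rho$ and the height as unknowns. The resulting system has the triangular principal symbol above. It is thus parabolic in Petrovskii's sense and has a smooth solution for a short time [10]. Integrating its velocity field gives $X(t)$.

### A.4. Proof of theorem 1

We prove the theorem under the weaker assumption $\|X^{(0)}-Y_0\|_\infty\le\sigma^\kappa$, with $Y_\tau$ from lemma A.5. Subscripts $\tau$ indicate objects built from $Y_\tau$. Write

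$$X^{(\tau)}=Y_\tau+R_\tau\xi_\tau,\qquad a_\tau=\operatorname{dist}_{L^2}(\xi_\tau,\mathcal N_\tau),\qquad b_\tau=\|\xi_\tau\|_\infty.$$

Initially $a_0\le b_0\le C\sigma^\kappa$. Put $\beta=\sigma^{2p+(d+3)/2}$, so that $\sigma^{-1}\beta^2=\sigma^{\kappa+p}$. As long as $b_\tau\le\beta$, lemma A.1 gives

$$\xi_{\tau+1}=R_{\tau+1}^{-1}J_\tau R_\tau\xi_\tau+O(\sigma^{\kappa+p})\quad\text{in }L^\infty.$$

Also $R_{\tau+1}=R_\tau+O(\sigma^p)$, by lemma A.2(b) and because $Y_{\tau+1}-Y_\tau=O(\sigma^p)$ in $C^\infty$.

Split $\xi_\tau=dY_\tau v+\xi'$, with $\operatorname{div}v=0$ and $\xi'\perp\mathcal N_\tau$. Each $R$ fixes tangent vectors. So lemmas A.2(c) and A.5 show that the first part is mapped to $dY_{\tau+1}v\in\mathcal N_{\tau+1}$, up to $O(\sigma^{\kappa+p})$ in $L^2$. Lemma A.4 controls the second part. Hence

$$a_{\tau+1}\le(1+C\sigma^p)a_\tau+C\sigma^{\kappa+p}.$$

For the uniform norm, the multiplication part has norm at most $1+C\sigma^p$ by (12). The Gaussian part annihilates $dY_\tau v$. Its kernel is $O(\sigma^{-d})$ and decays rapidly on the scale $\sigma$, so its norm from $L^2$ to $L^\infty$ is $O(\sigma^{-d/2})$. Hence

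$$b_{\tau+1}\le(1+C\sigma^p)b_\tau+C\sigma^{-d/2}a_\tau+C\sigma^{\kappa+p}.$$

Over at most $T\sigma^{-p}$ cycles, the first recursion gives $a_\tau\le C\sigma^\kappa$. The second then gives $b_{\tau+1}\le C\sigma^{\kappa-p-d/2}=C\sigma^{1/2}\beta<\beta$. By induction the bound holds throughout. Since $Y_\tau=X(\tau\sigma^p)+O(\sigma^2)$, the first claim follows. The claim for samples follows from (T). ∎

### A.5. Proof of theorem 2

Write $X_0=X(0)$ and $l=\lceil\kappa/\gamma\rceil$. First consider the population $X^0(x,z)=X_0(x)+sz$, with $z$ uniform in the unit ball. Let $X^j$ be its GBMS iterates. Let $\mathcal T_j:\mathbb R^D\to\mathbb R^D$ be the mean-shift map of $X^j$, so that $X^{j+1}=\mathcal T_j\circ X^j$.

**Smoothness.** Call a map $Y(x,z)$ *regular* if $Y=X_0+\sigma\,\omega_Y+O(\sigma^2)$, where $\omega_Y=O(\sigma^\gamma)$ is odd in $z$. Both bounds are in $C^\infty(M)$, uniformly in $z$. Suppose $X^j$ and $Y$ are regular. Substituting $y=x+\sigma u$ in the integrals defining $\mathcal T_j$ gives

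$$\mathcal T_j\circ Y=Y+\sigma\Phi+O(\sigma^2).$$

Here $\Phi(x,z)$ is the mean of $\omega=dX_0\,u+\omega_{X^j}(x,z')-\omega_Y(x,z)$ under the weight $e^{-|\omega|^2/2}du\,dz'$. The substitution $(u,z')\mapsto(-u,-z')$ shows that $\Phi$ is odd in $z$ and vanishes when $\omega_Y=0$. It is therefore $O(\sigma^\gamma)$.

By induction, all $X^j$ with $j\le l$ are regular, and $Y^j=\mathcal T_{j-1}\circ\dots\circ\mathcal T_0\circ X_0$ equals $X_0+O(\sigma^2)$ in $C^\infty$.

**Thickness.** Let $\delta_j=O(\sigma^{1+\gamma})$ be the largest distance from a point of $X^j$ to $Y^j(M)$. Join a data point to its nearest point $y_0\in Y^j(M)$, and let $\mathbf n$ be the direction of this normal segment. Every data point $y$ satisfies

$$|\mathbf n\cdot(y-y_0)|\le C(\delta_j+|y-y_0|^2).$$

The Jacobian of $\mathcal T_j$ is $\sigma^{-2}$ times the kernel-weighted covariance of the data. Along the segment, the weighted moments of $|y-y_0|/\sigma$ are bounded. So $|\nabla\mathcal T_j\,\mathbf n|\le C(\delta_j/\sigma+\sigma)\le C\sigma^\gamma$ there. Since $\mathcal T_j(y_0)\in Y^{j+1}(M)$, we obtain $\delta_{j+1}\le C\sigma^\gamma\delta_j$. Thus $\delta_l\le\sigma^{\kappa+1}$.

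**Density.** The projection of $X^l(\cdot,z)$ onto $Y^l(M)$ is $Y^l\circ\theta_z$. The diffeomorphism $\theta_z$ differs from the identity by an $O(\sigma^{1+\gamma})$ term that is odd in $z$, plus $O(\sigma^2)$. So the average of $\theta_{z\#}\mu$ over $z$ is $(1+O(\sigma^2))\mu$ in $C^\infty$. Moser's construction [18] writes this average as $\theta_\#\mu$, with $\theta=\mathrm{id}+O(\sigma^2)$. Put $Y_0=Y^l\circ\theta=X_0+\sigma^2E$, where $E$ is bounded in $C^\infty$. The law of $X^l$ is within $\sigma^{\kappa+1}$ of $Y_{0\#}\mu$ in $W_\infty$.

**Sampling.** The uniform law on the ball is a linear projection of the uniform law on $S^{D+1}$. Apply (T) on $M\times S^{D+1}$ to represent the sample as a dataset within $C\sigma^{\kappa+1}$ of $X^0$. Lemma A.1 holds on this product with the same proof, so after $l$ iterations the distance is still $O(\sigma^{\kappa+1})$.

The empirical law is now within $\sigma^\kappa$ of $Y_{0\#}\mu$ in $W_\infty$. Partition $M$ according to which sample points lie within $\sigma^\kappa$ of $Y_0(x)$. Since $\mu$ has no atoms, each piece can be subdivided in the proportions given by the coupling. This represents the sample as a dataset within $\sigma^\kappa$ of $Y_0$, and section A.4 applies. ∎

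### A.6. Proof of theorem 3

Let $J=F'(X_0)$. By (10) and the sharp Gårding inequality, $\|J\|\le r+O(\sigma)$. Let a multiplier take a value $m$ with $|m|=r$ at the wavenumber $k_*$.

If $k_*<\infty$, choose a smooth cutoff $0\le\chi\le1$ and a smooth phase $\vartheta$ with $|\nabla\vartheta|=k_*$ on its support. Put $w=\chi\cos(\vartheta/\sigma)\,\mathbf e$. Here $\mathbf e$ is a unit normal field if the multiplier is $m_\perp$, and the unit tangent along $\nabla\vartheta$ if it is $m_\parallel$. If $k_*=\infty$, the multiplier is $m_\perp$, and we take a normal wave oscillating so fast that $\|Kw\|\le\sigma$. In all cases

$$\|w\|_\infty\le1,\qquad\|w\|\ge c,\qquad\|Jw-mw\|=O(\sigma).$$

Let $n=O(\log(1/\sigma))$, and put $\delta=c_0/n$ with $c_0$ small. Call a dataset *quiet* if it and its first $n$ iterates stay within $\delta\sigma$ of $X_0$.

**Claim.** If $\epsilon r^n\ge1$, two datasets that differ by $\epsilon(w+O(\sigma))$ in $L^2$ cannot both be quiet.

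Suppose both are. By lemma A.1, their difference obeys $\xi_{\tau+1}=(J+E_\tau)\xi_\tau$ with $\|E_\tau\|\le C\delta$. Therefore

$$\|\xi_n-\epsilon m^nw\|\le C\epsilon r^n(c_0+n\sigma).$$

For small $c_0$ this gives $\|\xi_n\|\ge c/2$, contradicting $\|\xi_n\|\le2\delta\sigma$. The claim is proved.

For (a), apply the claim to $X_0$ and $X_0+\sigma^Aw$, with $n=\lceil A\log(1/\sigma)/\log r\rceil$.

For (b), write $w=dX_0\,v$ and take $n=\lceil3\log N/\log r\rceil$. Move the sample along the flow of $v$ for the times $\epsilon_i=i\sigma N^{-2}$, $0\le i\le\sqrt N$. Each displacement changes the sampling density by a factor $1+O(N^{-3/2})$. So it changes the law of the whole sample by $O(N^{-1/2})$ in total variation.

On the event (T), these samples are datasets within $C\sigma^2$ of $X_0$. Two of them differ by $(\epsilon_i-\epsilon_j)(w+O(\sigma))$, since $w$ has Lipschitz constant $O(1/\sigma)$. By the claim, at most one of them has all its points move by less than $\delta\sigma/2$ throughout $n$ cycles. Averaging over $i$, the probability of this event for the original sample is at most $O(N^{-1/2})$ plus the probability that (T) fails. Both tend to 0. ∎
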